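# A Minimax Theorem for Pointwise Upper and Lower Bounds in Statistical Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*— Upper bounds in statistical estimation are often stated at each fixed distribution, while lower bounds must be averaged over a prior. We prove that the two kinds of bound match exactly. Consider a dominated iid model, a metric loss, and a benchmark risk that decays subexponentially. Either one estimator asymptotically beats the benchmark at every parameter, or there is one prior, independent of the sample size, under which every estimator beats it only on a null set. No constant factor is lost. The main hypothesis is that the target and the benchmark can be estimated at some rate, however slow. For Hellinger density estimation at a prescribed rate, even this is unnecessary. The result extends Le Cam's superefficiency theorem to semiparametric and nonparametric models, and supplies its converse. We also show that every prior on an identifiable model has an efficiency bound, which is determined by its localized Bayes risks and is attained almost everywhere.**

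***Index Terms*— Individual lower bound, least favorable prior, localization, minimax, pointwise asymptotics, superefficiency**

## I. Introduction

This paper asks whether a prior can always explain why a pointwise risk bound cannot be improved. The question comes from Zhang [1], who extended the minimax framework by letting the risk vary with the underlying distribution. His upper bounds hold at each parameter. No lower bound can hold at a prescribed parameter, since an estimator may guess it, so his lower bounds are Bayes risks of a prior restricted to small balls. The two agree up to constants when the prior is locally regular and the loss is comparable to the KL-divergence. We show that the two kinds of bound agree exactly, without either condition.

We first describe the framework. The observations are iid with law $P_\theta$ on a countably generated measurable space, and all $P_\theta$ have densities with respect to a $\sigma$-finite measure $\nu$. The parameter space $\Theta$ is Polish, and the action space $\mathcal A$ is compact and metrizable. At sample size $n$ the loss is $L_n:\Theta\times\mathcal A\to[0,\Lambda_n]$, where $1\le\Lambda_n<\infty$, and it is lower semicontinuous in the action.

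We assume that $\theta\mapsto P_\theta$ is continuous in total variation, and that $\theta\mapsto L_n(\theta,\cdot)$ is continuous in the supremum norm. This is not a smoothness condition. Countably many Borel maps with separable ranges, defined on a Borel set, become continuous in a suitable Polish topology with the same Borel sets [2, Section 13]. In particular, our results apply to every Borel submodel.

The loss includes its normalization. The main example is

$$L_n(\theta,a)=\frac{\rho(a,\psi(\theta))^p}{r_n(\theta)},\qquad p>0, \tag{1}$$

where $\psi(\theta)\in\mathcal A$ is the target, $\rho$ is a bounded lower semicontinuous metric, and $r_n(\theta)$ is a benchmark. The benchmark may be a minimax rate, a Cramér–Rao bound, or an oracle risk. The metric need not generate the topology of $\mathcal A$. For instance, $\mathcal A$ may be the unit ball of $L^2(\nu)$ with its weak topology, and $\rho$ the norm distance. Taking $\psi(\theta)=\sqrt{dP_\theta/d\nu}$ then gives the *Hellinger loss*.

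An estimator $\delta=(\delta_n)$ is a sequence of randomized decision rules. Its risk and its *pointwise asymptotic risk* are

$$R_n(\theta,\delta)=\mathbf E_\theta L_n(\theta,\delta_n),\qquad e(\theta,\delta)=\limsup_{n\to\infty}R_n(\theta,\delta).$$

The minimax risk of a set $K$ and the Bayes risk of a prior $\pi$ are

$$M_n(K)=\inf_\delta\sup_{\theta\in K}R_n(\theta,\delta),\qquad \mathcal B_n(\pi)=\inf_\delta\mathbf E_{\theta\sim\pi}R_n(\theta,\delta).$$

As in [1], $\pi_B=\pi(\cdot\cap B)/\pi(B)$ is the localized prior. In this notation, $B$ always ranges over Borel sets of positive mass.

Our main result gives, under the conditions of Section II,

$$\inf_\delta\sup_\theta e(\theta,\delta)=\sup_\pi\inf_\delta\mathbf E_{\theta\sim\pi}\,e(\theta,\delta)=\sup_\pi\,\inf_B\,\limsup_{n\to\infty}\,\sup_{B'\subset B}\mathcal B_n(\pi_{B'}). \tag{2}$$

This does not follow from Wald's minimax theorem, because $e$ lacks the required semicontinuity. Indeed, the analogous statement for consistency is false. Doob's theorem [3] gives, for every prior, an almost everywhere consistent estimator of any identifiable quantity. Yet an everywhere consistent estimator need not exist [4], [5].

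The closest earlier result is Le Cam's theorem that, in a regular parametric model, the Cramér–Rao bound can be beaten only on a Lebesgue null set [6]; see [7]–[9] for proofs and refinements. Brown, Low and Zhao [10] showed that in nonparametric models the minimax bound may be beaten at every point. Lower bounds at a fixed distribution have been constructed for particular problems in density estimation [11], [12], regression [13] and classification [14], [15], often by drawing the parameter at random. For cumulative log-loss at a fixed horizon, the capacity-achieving prior gives a lower bound at most parameters [16]. We know of no earlier general theorem showing that a single prior supplies such a bound whenever one is true.

Section II states the main theorem. Sections III and IV give its upper and lower halves. Section V contains examples, and shows that the hypotheses are needed. Proofs are collected in Section VI, and Section VII discusses the results.

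## II. Pointwise Minimax Theorem

We use three conditions.

- **(T) Triangle condition.** There are a Borel pseudometric $\rho$ on $\mathcal A$, a map $\psi:\Theta\to\mathcal A$ and a constant $D$ such that, for all $n,\theta,a,a'$,
$$\rho(a,\psi(\theta))\le3\rho(a',\psi(\theta))\ \Longrightarrow\ L_n(\theta,a)\le D\,(1+L_n(\theta,a')).$$
- **(G) Growth condition.** $\ln\Lambda_n=o(n)$.
- **(E) Estimability.** There are integers $G_n\to\infty$ and jointly measurable estimates $\tilde L_{m,n}(a)$, computed from $n$ observations and possibly randomized, such that for each $\theta$, on events of $P_\theta$-probability tending to one,
$$\max_{m\le G_n}\sup_a|\tilde L_{m,n}(a)-L_m(\theta,a)|\le1/G_n.$$

Condition (T) holds for (1) and for any loss within constant factors of (1). It also holds for any loss with $\sup_n\Lambda_n<\infty$. Condition (G) excludes exponentially small benchmarks. Condition (E) requires no uniformity in $\theta$, and is usually automatic.

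*Proposition 2.1:* Condition (E) holds in either of the following cases.

1. $\Theta$ is $\sigma$-compact and $\theta\mapsto P_\theta$ is injective.
2. The loss is (1) with $r_n$ independent of $\theta$, and there are numbers $t_n\to0$ and an estimator $\tilde\psi$ with $P_\theta(\rho(\tilde\psi_n,\psi(\theta))>t_n)\to0$ for every $\theta$.

Call a set $K$ *$c$-easy* if $\limsup_nM_n(K)<c$. Call $\pi$ a *Le Cam prior at level $c$* if

$$\pi\{\theta:e(\theta,\delta)<c\}=0\quad\text{for every estimator }\delta.$$

Le Cam's theorem says that in a regular parametric model, absolutely continuous priors have this property at the Cramér–Rao level.

*Theorem 2.1 (Pointwise Minimax Theorem):* Assume (T), (G) and (E). For every $c\in(0,\infty]$, exactly one of the following holds.

- **(U)** Some estimator satisfies $e(\theta,\delta)<c$ at every $\theta\in\Theta$.
- **(L)** There is a compactly supported Le Cam prior at level $c$.

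Moreover, (U) holds if and only if $\Theta$ is a countable union of $c$-easy sets, and identity (2) is valid.

The case $c=1$ concerns exact constants. The case $c=\infty$ concerns rates: either one estimator has risk $O(r_n(\theta))$ everywhere, or under one prior every estimator misses this rate almost surely.

The first consequence is a converse to Le Cam's theorem.

*Corollary 2.1 (Sets of Superefficiency):* Under the same conditions, the following are equivalent for a Borel set $S\subset\Theta$.

1. Some estimator has $e(\theta,\delta)<c$ throughout $S$.
2. Each compact subset of $S$ admits such an estimator.
3. $S$ is null for every Le Cam prior at level $c$.

*Proof:* Clearly 1 implies 2, and 2 implies 3 by inner regularity. If 1 fails, Theorem 2.1 applied to $S$ gives a Le Cam prior carried by $S$. ■

When the benchmark is a numerical sequence, there is essentially nothing to verify.

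*Corollary 2.2:* Consider the loss (1), with $r_n$ independent of $\theta$, $r_n\to0$ and $\ln(1/r_n)=o(n)$.

1. Identity (2) holds whenever its left hand side is finite.
2. For the Hellinger loss, the alternative between (U) and (L), and identity (2), hold for every Borel class of densities.

## III. Upper Bounds

### A. Combining countably many estimators

Aggregation by pairwise comparison generally loses a constant factor or adds a remainder term. For pointwise asymptotic risk, neither cost is necessary.

*Theorem 3.1 (Countable Union Bound):* Assume (G) and (E). If $K_1,K_2,\ldots$ are $c$-easy, then some estimator has $e(\theta,\delta)<c$ throughout $\bigcup_kK_k$.

The sets are arbitrary, so it may be impossible to test which of them contains $\theta$. We instead enlarge $K_k$ to the set on which its estimator performs well. Membership in the larger set can be tested by running that estimator on subsamples. We then choose the first estimator that passes. Choosing the first acceptable index is familiar from [4], [5], and estimating sampling distributions by subsampling from [17].

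### B. The efficiency bound of a prior

For a given prior, one estimator is as good as every competitor at almost every point.

*Theorem 3.2 (Efficient Estimator):* Assume (G), and let $\theta\mapsto P_\theta$ be injective. For every prior $\pi$ there is an estimator $\delta^\pi$ such that every estimator $\delta$ satisfies

$$e(\theta,\delta^\pi)\le e(\theta,\delta)\quad\text{for }\pi\text{-almost every }\theta.$$

Thus $e_\pi=e(\cdot,\delta^\pi)$ plays the role of the Cramér–Rao bound, even if the prior is singular or the model is infinite dimensional. Proposition 4.1 below, applied to each localized prior $\pi_A$, gives the essential infimum of $e_\pi$ on $A$. It therefore determines $e_\pi$.

## IV. Lower Bounds

A minimax bound says that each estimator fails somewhere. Under a least favorable prior, it might fail only on a set of tiny mass, where its normalized risk is huge. The following lemma provides a prior under which this cannot happen.

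*Lemma 4.1 (Positive Fraction Bound):* Assume (T). For $0<b<b'<\infty$ there is $\eta>0$, depending only on $b,b',D$, with the following property. Whenever $M_n(K)>b'$, there is a finitely supported prior $\mu$ on $K$ such that

$$\mu\{\theta:R_n(\theta,\delta)>b\}\ge\eta\quad\text{for every }\delta.$$

It is essential that $\eta$ does not depend on $n$ or $\Lambda_n$, and that $b$ may be arbitrarily close to $b'$. The proof uses the radii that define the metric median of Nemirovski and Yudin [18]. We use them only to discard a small fraction of the candidates, which preserves the constant.

*Theorem 4.1 (Almost Everywhere Lower Bound):* Assume (T), and let $c\in(0,\infty]$.

1. Let $F$ be a nonempty closed set such that $\limsup_nM_n(F\cap V)\ge c$ for every open $V$ meeting $F$. Then $F$ carries a compactly supported Le Cam prior at level $c$.
2. Such a set $F$ exists unless $\Theta$ is a countable union of $c$-easy sets.

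Hence any minimax lower bound that holds in every open set also holds almost everywhere under some prior, with the same constant. The nested construction is related to those in [11], [12], and to the duality between packing dimension and measures in fractal geometry [19].

It remains to connect Le Cam priors to localized Bayes risks. Define

$$v(\pi)=\inf_\delta\ \operatorname*{ess\,inf}_{\theta\sim\pi}e(\theta,\delta).$$

Then $\pi$ is a Le Cam prior at level $c$ exactly when $v(\pi)\ge c$.

*Proposition 4.1:* Every prior satisfies

$$v(\pi)=\inf_B\,\limsup_{n\to\infty}\,\sup_{B'\subset B}\mathcal B_n(\pi_{B'}).$$

## V. Some Examples

### A. Gaussian regression

Let $\Theta$ be any Borel subset of the unit ball of $\ell^2$, and let $P_\theta=\bigotimes_iN(\theta_i,1)$. Fix $\gamma>0$ and take $L_n(\theta,a)=n^{2/(2+\gamma)}\|a-\theta\|^2$. Write $B(\theta,\epsilon)$ for a closed ball. By [1, Theorem 4.1], a draw $\hat\theta$ from the log-loss Gibbs posterior with prior $\pi$ and learning rate $1/2$ satisfies

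$$\mathbf E_\theta\|\hat\theta-\theta\|^2\le2\epsilon^2+\frac8n\ln\frac1{\pi(B(\theta,\epsilon))}\qquad(\epsilon>0).$$

Its pointwise asymptotic risk is therefore finite wherever

$$\ln\frac1{\pi(B(\theta,\epsilon))}=O(\epsilon^{-\gamma})\quad\text{as }\epsilon\to0. \tag{3}$$

This criterion is complete, without any regularity of the prior or the model.

*Corollary 5.1:*

1. For every prior $\pi$ and estimator $\delta$, condition (3) holds at $\pi$-almost every $\theta$ with $e(\theta,\delta)<\infty$.
2. Either some prior satisfies (3) at every $\theta\in\Theta$, or there is a Le Cam prior at level $\infty$.

### B. Convex models

Let $\Theta$ be a convex, $L^1$-closed class of densities. Suppose that $\mathcal A$ lies in a normed space, $\rho$ is the norm distance, and $\psi$ is affine, norm continuous and nonconstant. Let $m_n>0$ be the minimax risk for the unnormalized loss $\rho^p$.

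*Corollary 5.2:* For every positive sequence $b_n\to0$, there is a prior $\pi$ such that every estimator satisfies

$$\limsup_{n\to\infty}\frac{\mathbf E_\theta\|\delta_n-\psi(\theta)\|^p}{b_nm_n}=\infty\quad\text{for }\pi\text{-almost every }\theta.$$

This gives individual lower rates in the sense of [13] for all such convex problems, without computing $m_n$. The factor $b_n$ cannot be removed in general [10].

### C. A semiparametric model

Let the observation be $(X,Y,Z)\in\{-1,1\}^2\times[0,1]$. Fix $0<\kappa\le1/2$. Let $\Theta$ consist of the densities at $L^1$-distance less than $\kappa$ from the uniform density under which $X$ and $Y$ are independent given $Z$. We estimate $\psi(P)=\mathbf E_PXY$, with $\mathcal A=[-1,1]$ and

$$L_n(P,a)=\frac{n(a-\psi(P))^2}{\mathbf{Var}_P(XY)}.$$

The sample mean of $XY$ ignores the conditional independence and has risk exactly one.

Put $g=\mathbf E(X|Z)$ and $h=\mathbf E(Y|Z)$. In this model $\psi=\mathbf E\,gh$, which has influence function $gY+hX-gh-\psi$. The variance of this function tends to zero with $\kappa$, uniformly on $\Theta$. The usual tangent space bound thus suggests an arbitrarily large improvement on the sample mean.

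*Corollary 5.3:* For every $\kappa$, this model carries a Le Cam prior at level $1$. Under that prior, no estimator improves on the sample mean outside a null set.

Unattainable semiparametric bounds go back to [20], [21], and the approximation in our proof is related to the hardness of conditional independence testing [22]. Here we obtain the exact pointwise constant and a fixed prior that enforces it.

### D. Necessity of the conditions and of localization

*Proposition 5.1:* For each of (T), (G) and (E), there is a problem satisfying the other two in which both (U) and (L) fail for every $c$.

Classical proofs of Le Cam's theorem bound the risk averaged over a fixed prior, and then apply Fatou's lemma. The next example shows that this method cannot prove Theorem 2.1. The localization proposed in [1] is indispensable in (2).

*Proposition 5.2:* Let $P_\theta=N(\theta,1)$, $\mathcal A=[-1,1]$ and $L_n(\theta,a)=n(a-\theta)^2$. There is a compact $\Theta\subset[-1,1]$ that carries a Le Cam prior at a positive level, although $\mathcal B_n(\pi)\to0$ for every prior $\pi$ on $\Theta$.

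## VI. Proofs

We use three standard facts. First, for fixed $n$ the risk functions are equicontinuous over all estimators, because

$$|R_n(\theta,\delta)-R_n(\theta',\delta)|\le n\Lambda_n\|P_\theta-P_{\theta'}\|_{TV}+\sup_a|L_n(\theta,a)-L_n(\theta',a)|. \tag{4}$$

In particular, $e(\cdot,\delta)$ is Borel.

Second, the minimax theorem at a fixed sample size [23] gives

$$M_n(K)=\sup\{\mathcal B_n(\mu):\mu\text{ finitely supported in }K\}. \tag{5}$$

It applies because the model is dominated and $\mathcal A$ is compact, so randomized rules form a weakly compact convex set on which the risks are affine and lower semicontinuous.

Third, let $A_1,A_2,\ldots$ enumerate an algebra generating the sample $\sigma$-field, and define the metric $d(P,Q)=\sum_i2^{-i}|P(A_i)-Q(A_i)|$. By the bounded difference inequality, the empirical measure $\hat P_n$ satisfies

$$P_\theta\big(d(\hat P_n,P_\theta)>n^{-1/2}+t\big)\le e^{-2nt^2}. \tag{6}$$

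The proofs for Section II use the results of Sections III and IV, which are proved independently below.

### A. Proofs for Section II

*Proof of Proposition 2.1:* In case 1, write $\Theta$ as an increasing union of compact sets $C_k$, and enumerate a countable dense subset of each. Find the least $k$ whose dense subset contains a point $\theta'$ with $d(P_{\theta'},\hat P_n)<n^{-1/4}$. Let $\tilde\theta_n$ be the first such point, or a fixed default if there is none. If $\theta\in C_k$, then by (6), with probability tending to one,

$$\tilde\theta_n\in C_k,\qquad d(P_{\tilde\theta_n},P_\theta)\le2n^{-1/4}.$$

On each $C_G$, the map $P_\theta\mapsto L_m(\theta,\cdot)$ is uniformly continuous from $d$ to the supremum norm. So, for $n$ larger than some $n(G)$, two points of $C_G$ at $d$-distance at most $2n^{-1/4}$ have losses within $1/G$ for all $m\le G$. Take $\tilde L_{m,n}=L_m(\tilde\theta_n,\cdot)$, and let $G_n\to\infty$ so slowly that eventually $n(G_n)\le n$.

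In case 2, take $\tilde L_{m,n}(a)=\rho(a,\tilde\psi_n)^p/r_m$. When $\rho(\tilde\psi_n,\psi(\theta))\le t_n$, its error is bounded by a number that is independent of $\theta$ and $a$ and tends to zero for each fixed $m$. Again let $G_n$ grow slowly. ■

*Proof of Theorem 2.1:* Statements (U) and (L) are incompatible. If $\Theta$ is a countable union of $c$-easy sets, Theorem 3.1 gives (U). Otherwise Theorem 4.1 gives (L). This proves the alternative and the characterization of (U).

Next, it is immediate that

$$\sup_\pi v(\pi)\le\sup_\pi\inf_\delta\mathbf E_{\theta\sim\pi}e(\theta,\delta)\le\inf_\delta\sup_\theta e(\theta,\delta).$$

If $c>\sup_\pi v(\pi)$, then (L) fails, so (U) holds and the last expression is at most $c$. The three expressions are therefore equal. Proposition 4.1 now gives (2). ■

*Proof of Corollary 2.2:* Conditions (T) and (G) hold. By Markov's inequality, $e(\theta,\delta)<\infty$ implies

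$$P_\theta\big(\rho(\delta_n,\psi(\theta))>r_n^{1/(2p)}\big)\to0. \tag{7}$$

Part 1 follows from Proposition 2.1 and Theorem 2.1.

For part 2, suppose that (L) fails. By Theorem 4.1, $\Theta$ is a union of $c$-easy sets $K_k$. Choose $\delta^k$ with $e(\cdot,\delta^k)<\infty$ on $K_k$. Run $\delta^1,\ldots,\delta^n$ on the first $n'=\lfloor n/2\rfloor$ observations. Convert each output $a$ to the density $a^2/\|a\|^2$, or to a fixed density if $a=0$. This at most doubles its Hellinger error.

Apply the minimum distance estimate [24, Theorem 6.3] to these $n$ candidates, using the remaining observations. Its $L^1$ error is at most three times that of the best candidate, plus four times the largest deviation of the empirical measure over at most $n^2$ sets determined by the candidates. This deviation is at most $n^{-1/4}$ with probability tending to one.

Recall that $\rho^2\le\|P-Q\|_{L^1}\le2\rho$ for the Hellinger distance. By (7), case 2 of Proposition 2.1 holds with

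$$t_n=\big(12\,r_{n'}^{1/(2p)}+4n^{-1/4}\big)^{1/2}.$$

Thus (E) holds, and Theorem 3.1 gives (U). Identity (2) follows from the alternative as before. ■

### B. Proofs for Section III

*Proof of Theorem 3.1:* Choose estimators $\delta^k$, numbers $b_k<c$ and integers $N_k$ such that

$$K_k\subset K_k^*:=\{\theta:R_m(\theta,\delta^k)\le b_k\text{ for all }m\ge N_k\}.$$

For $\theta\in\bigcup_kK_k^*$, let $k(\theta)$ be the least $k$ with $\theta\in K_k^*$. We first estimate this index consistently.

Given $n$ observations and $k,m\le G_n$, form $\lfloor n/m\rfloor$ disjoint blocks of size $m$. Run $\delta_m^k$ on each block, with independent randomization, to obtain actions $a_i$. The variables $L_m(\theta,a_i)$ are iid, lie in $[0,\Lambda_m]$, and have mean $R_m(\theta,\delta^k)$. For fixed $k$ and $m$, their average converges in probability, uniformly in $\theta$.

Let $\hat R_{k,m}$ be the average of $\tilde L_{m,n}(a_i)$. Condition (E) remains true when $G_n$ is replaced by a slower sequence. We may therefore choose $G_n\to\infty$, independently of $\theta$, so that for every $\theta$, with probability tending to one,

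$$\max_{k,m\le G_n}|\hat R_{k,m}-R_m(\theta,\delta^k)|\le2/G_n. \tag{8}$$

No independence between $\tilde L_{m,n}$ and the actions is needed, since (E) is uniform in the action.

Let $\hat k_n$ be the least $k\le G_n$ such that

$$\hat R_{k,m}\le b_k+2/G_n\quad\text{for all }N_k\le m\le G_n,$$

and put $\hat k_n=1$ if there is none. On the event (8), the index $k(\theta)$ passes this test once $G_n\ge k(\theta)$. For each $k<k(\theta)$ there is a fixed $m\ge N_k$ with $R_m(\theta,\delta^k)>b_k$. On (8), that index fails once $G_n$ is large. Hence $P_\theta(\hat k_n=k(\theta))\to1$.

We next reduce the error probability. Put $l_n=\lceil\sqrt{n/(1+\ln\Lambda_n)}\rceil$ and $q_n=\lfloor n/l_n\rfloor$. By (G),

$$l_n\to\infty,\qquad q_n/(1+\ln\Lambda_n)\to\infty.$$

Apply the selector $\hat k_{l_n}$ independently to $q_n$ disjoint blocks, and let $k_n^*$ be a most frequent answer. For fixed $\theta$ and large $n$, each answer is correct with probability at least $3/4$. Hoeffding's inequality gives $P_\theta(k_n^*\ne k(\theta))\le e^{-q_n/8}$.

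Finally, let $\delta_n$ apply $\delta_n^{k_n^*}$ to the whole sample. For large $n$,

$$R_n(\theta,\delta)\le R_n(\theta,\delta^{k(\theta)})+\Lambda_ne^{-q_n/8}.$$

Thus $e(\theta,\delta)\le b_{k(\theta)}<c$. ■

*Proof of Theorem 3.2:* The essential infimum of a family of measurable functions is attained by a countable subfamily. So there are estimators $\delta^k$ such that $e_*=\inf_ke(\cdot,\delta^k)$ satisfies $e_*\le e(\cdot,\delta)$ almost everywhere, for every $\delta$. It suffices to attain $e_*$ almost everywhere on $\Theta_0=\{e_*<\infty\}$.

Fix $j\ge1$. The Borel sets

$$\{\theta\in\Theta_0:R_n(\theta,\delta^k)\le e_*(\theta)+1/j\text{ for all }n\ge N\},\qquad k,N\ge1,$$

cover $\Theta_0$. By inner regularity, there are finitely many disjoint compact sets, each contained in one of these sets, whose union $C_j$ satisfies $\pi(\Theta_0\setminus C_j)\le2^{-j}$.

By injectivity, their images under $\theta\mapsto P_\theta$ are at positive $d$-distance from each other. Select the image nearest to $\hat P_n$, and use the corresponding $\delta^k$. By (6), the selection error is exponentially small, uniformly on $C_j$. By (G), the resulting estimator has risk at most $e_*(\theta)+2/j$ on $C_j$ for all $n\ge N_j$, for some $N_j$.

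Take the $N_j$ strictly increasing, and let $\delta^\pi$ use the $j$th estimator when $N_j\le n<N_{j+1}$. By the Borel–Cantelli lemma, almost every $\theta\in\Theta_0$ belongs to all but finitely many $C_j$. At these points, $e(\theta,\delta^\pi)\le e_*(\theta)$. ■

### C. Proofs for Section IV

*Proof of Lemma 4.1:* Choose $\tau\in(0,1/2)$ so small that, with $\eta=\tau^2$,

$$\frac1{1-\tau}\left[b+\eta D\left(1+\frac b{\tau-\eta}\right)\right]\le b'. \tag{9}$$

By (5), some finite $T\subset K$ has $M_n(T)>b'$.

Consider the finite game whose rows are the points of $T$ and whose columns are the distinct sets $\{\theta\in T:R_n(\theta,\delta)>b\}$. The payoff is one if the point belongs to the set, and zero otherwise. If the value is at least $\eta$, an optimal row strategy is the required prior.

Suppose instead that the value is less than $\eta$. Then there are estimators $\delta^1,\ldots,\delta^m$ and probability weights $w_i$ such that

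$$w\{i:R_n(\theta,\delta^i)>b\}\le\eta\quad\text{for every }\theta\in T. \tag{10}$$

We construct an estimator with risk at most $b'$ on $T$, which is a contradiction.

Run all the $\delta^i$ on the same sample, obtaining actions $a_i$. Define

$$t_i=\min\{t:w\{j:\rho(a_i,a_j)\le t\}\ge1/2\},\qquad t^*=\min\{t:w\{i:t_i\le t\}\ge1-\tau\}.$$

Let $J=\{i:t_i\le t^*\}$. Output $a_I$, where $I$ is drawn from $w$ conditioned on $J$.

Fix $\theta\in T$. Call $i$ *good* if $R_n(\theta,\delta^i)\le b$, and put

$$S=\sum_{i\text{ good}}w_iL_n(\theta,a_i),\qquad\text{so that }\mathbf E_\theta S\le b.$$

Let $d_i=\rho(a_i,\psi(\theta))$, and let $q$ be the least number such that $N=\{i:d_i\le q\}$ has weight at least $1-\tau$.

Every $i\in N$ has $t_i\le2q$, so $t^*\le2q$. For $i\in J$, the set $\{j:\rho(a_i,a_j)\le2q\}$ thus has weight at least $1/2$, and must meet $N$. Therefore

$$d_i\le3q\quad\text{for all }i\in J.$$

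By minimality of $q$, the set $\{j:d_j\ge q\}$ has weight greater than $\tau$. By (10), its good members have weight at least $\tau-\eta$. One of them has loss at most $S/(\tau-\eta)$. Condition (T) now gives

$$L_n(\theta,a_i)\le D\left(1+\frac S{\tau-\eta}\right)\quad\text{for all }i\in J.$$

Use this bound only for indices that are not good. Given the actions, the expected loss of $a_I$ is at most

$$\frac1{1-\tau}\left[S+\eta D\left(1+\frac S{\tau-\eta}\right)\right].$$

Taking expectations and using (9) shows that the risk is at most $b'$. ■

*Proof of Theorem 4.1:* For part 1, fix a complete metric on $\Theta$. For each rational $b\in(0,c)$, fix $b'\in(b,c)$, and let $\eta(b)$ be the constant from Lemma 4.1. Let $b_1,b_2,\ldots$ list these rationals, each infinitely often.

We construct a finitely branching tree. Each node $u$ has an open set $V_u$ meeting $F$, and the root has $V_u=\Theta$. Suppose that $u$ is at depth $j-1$. Choose $n_u\ge j$ with $M_{n_u}(F\cap V_u)>b_j'$. Lemma 4.1 gives finitely many points $\theta_{u,i}\in F\cap V_u$ and a distribution $\mu_u$ on their indices such that

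$$\mu_u\{i:R_{n_u}(\theta_{u,i},\delta)>b_j\}\ge\eta(b_j)\quad\text{for every }\delta. \tag{11}$$

Give $u$ one child $ui$ for each point. Let $V_{ui}$ be an open neighborhood of $\theta_{u,i}$ with closure in $V_u$ and diameter at most $2^{-j}$. By (4), we can choose it so small that

$$|R_{n_u}(\theta,\delta)-R_{n_u}(\theta_{u,i},\delta)|\le1/j\quad\text{for all }\theta\in V_{ui}\text{ and all }\delta. \tag{12}$$

Follow a random branch, leaving each node $u$ according to $\mu_u$. The sets along the branch have exactly one common point $\theta$, and it belongs to $F$. Let $\pi$ be its law. The map from branches to points is continuous and the space of branches is compact, so $\pi$ has compact support. The construction does not depend on any estimator.

Now fix $\delta$ and a rational $b\in(0,c)$. At each step $j$ with $b_j=b$, the event in (11) has conditional probability at least $\eta(b)$, given the earlier steps. The probability that it fails at $m$ specified such steps is at most $(1-\eta(b))^m$. Hence it occurs infinitely often, almost surely.

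Each occurrence gives $R_{n_u}(\theta,\delta)\ge b-1/j$ by (12), and $n_u\ge j$. Thus $e(\theta,\delta)\ge b$ almost surely. Letting $b\uparrow c$ proves part 1.

For part 2, let $W$ be the union of all open sets that are covered by countably many $c$-easy sets. Since $\Theta$ has a countable base, $W$ has such a cover too. If $\Theta$ does not, then $F=\Theta\setminus W$ is closed and nonempty. If $V$ is open and $F\cap V$ is $c$-easy, then $V\subset(F\cap V)\cup W$ has such a cover. Hence $V\subset W$, and $V$ does not meet $F$. ■

*Proof of Proposition 4.1:* Suppose that $v(\pi)<b$. For some $\delta$ and $N$, the set

$$B=\{\theta:R_n(\theta,\delta)\le b\text{ for all }n\ge N\}$$

has positive mass. Then $\mathcal B_n(\pi_{B'})\le b$ for all $B'\subset B$ and $n\ge N$, so the right hand side is at most $b$.

Conversely, suppose that $\limsup_n\sup_{B'\subset B}\mathcal B_n(\pi_{B'})<b$. It suffices to find a $b$-easy set of positive mass. If $B$ contains a point of positive mass, that singleton is one.

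Otherwise let $F$ be the support of $\pi_B$. Take a prior $\mu$ with positive masses $\mu_i$ at finitely many points $\theta_i\in F$. Since $\pi_B$ is nonatomic, there are disjoint subsets of $B$, arbitrarily close to the $\theta_i$, with masses proportional to $\mu_i$. For their union $B'$, inequality (4) shows that $\mathcal B_n(\pi_{B'})$ is arbitrarily close to $\mathcal B_n(\mu)$. By (5), $M_n(F)\le\sup_{B'\subset B}\mathcal B_n(\pi_{B'})$, so $F$ is $b$-easy. ■

### D. Proofs for Section V

*Proof of Corollary 5.1:* We first bound the entropy of an $\infty$-easy set $K$ by the usual Fano argument [25]. Some estimator has squared error risk at most $Cn^{-2/(2+\gamma)}$ on $K$ for all $n$.

Let $\epsilon\le1$, and consider $M$ points of $K$ that are $\epsilon$-separated and lie in a ball of radius $2\epsilon$. With $n=\lceil(8C/\epsilon^2)^{(2+\gamma)/2}\rceil$, rounding the estimator identifies the point with probability at least $1/2$. The mutual information is at most $2n\epsilon^2$. Hence

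$$\ln M\le4n\epsilon^2+2\ln2=O(\epsilon^{-\gamma}).$$

Iterating over dyadic radii, $K$ has a $2^{-j}$-net of size $N_j$, with $\ln N_j=O(2^{j\gamma})$.

For part 1, the set $\{e(\cdot,\delta)<\infty\}$ is a countable union of such sets $K$. The balls of the $j$th net that have mass less than $2^{-j}/N_j$ have total mass at most $2^{-j}$. By Borel–Cantelli, almost every $\theta\in K$ satisfies $\pi(B(\theta,2^{1-j}))\ge2^{-j}/N_j$ for all large $j$. This gives (3).

For part 2, suppose that there is no Le Cam prior. By Theorem 4.1, $\Theta=\bigcup_{k\ge1}K_k$ with each $K_k$ nonempty and $\infty$-easy. For $j,k\ge1$, spread mass $2^{-k-j}$ uniformly over the $j$th net of $K_k$. The resulting prior satisfies (3) everywhere. ■

*Proof of Corollary 5.2:* Take $r_n=b_nm_n$. Let $V$ be an open neighborhood of $P_0\in\Theta$. For small $\lambda>0$, it contains $P^\lambda=(1-\lambda)P_0+\lambda P$ for all $P\in\Theta$.

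A sample from $P$ becomes a sample from $P^\lambda$ if each observation is replaced, with probability $1-\lambda$, by a draw from $P_0$. Apply any estimator for $V$ to this sample, obtaining $a$. From a countable dense subset of $\Theta$, choose $Q$ minimizing $\rho(a,\psi(Q^\lambda))$ to within $\epsilon$. Since $\psi$ is affine,

$$\lambda\|\psi(Q)-\psi(P)\|\le2\rho(a,\psi(P^\lambda))+\epsilon.$$

Letting $\epsilon\to0$ gives $M_n(V)\ge(\lambda/2)^p/b_n\to\infty$. Apply Theorem 4.1 with $F=\Theta$ and $c=\infty$. ■

*Proof of Corollary 5.3:* A density satisfies the conditional independence exactly when its $2\times2$ matrix in $(x,y)$ has rank at most one for almost every $z$. This condition is $L^1$-closed, so $\Theta$ is Polish.

Let $V$ be a neighborhood of $P\in\Theta$, let $p$ be the density of $P$, and put $f=xy-\psi(P)$. For small $\lambda>0$ and $|t|\le\lambda/2$, define $p_t=(1+tf)p$. We approximate $p_t$ weakly by members of $V$.

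Write $p_t=g_0+\cdots+g_4$, where $g_0=(1-\lambda)p$, and $g_1,\ldots,g_4$ are the restrictions of $(\lambda+tf)p\ge0$ to the four values of $(x,y)$. Each $g_i$ has rank at most one. Partition $[0,1]$ into sets $A_{0,j},\ldots,A_{4,j}$ by dividing each interval $[l/j,(l+1)/j)$ in the proportions $\alpha_0=1-\lambda$ and $\alpha_1=\cdots=\alpha_4=\lambda/4$. Put

$$q_j=\sum_{i=0}^4\alpha_i^{-1}g_i\,\mathbf 1(z\in A_{i,j}).$$

Then $q_j$ has rank at most one. The ratios $q_j/p$ are uniformly bounded and converge weak-star in $L^\infty(P)$ to $p_t/p$. In particular, $\int q_j\to1$. Also, $q_j=p$ when $z\in A_{0,j}$, which gives $\limsup_j\|q_j-p\|_1\le2\lambda$. For small $\lambda$, the normalized laws $Q_j$ therefore lie in $V$ for large $j$.

Product functions span a dense subspace of $L^1(P^n)$. Hence $Q_j^n$ converges to $P_t^n$ against every bounded measurable function. The losses converge uniformly, since the mean and variance of $XY$ converge. Consequently, $R_n(Q_j,\delta)\to R_n(P_t,\delta)$, with the risk at $P_t$ defined by the same formula. Thus

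$$M_n(V)\ge\inf_\delta\sup_{|t|\le\lambda/2}R_n(P_t,\delta).$$

At $t=0$, both the Fisher information of $(P_t)$ and the derivative of $\psi(P_t)$ equal $\mathbf{Var}_P(XY)$. The local asymptotic minimax theorem [26, Theorem 8.11] bounds the limiting maximal value of $n$ times the mean squared error from below by the squared derivative divided by the information. So $\liminf_nM_n(V)\ge1$. Apply Theorem 4.1 with $F=\Theta$. ■

*Proof of Proposition 5.1:*

*Without (G).* Take $\Theta=\mathcal A=\{0,1\}$, $P_\theta=N(\theta,1)$ and $L_n=e^n\mathbf 1(a\ne\theta)$. The two risks sum to at least $2e^n\Phi(-\sqrt n/2)\to\infty$, where $\Phi$ is the normal distribution function. So (U) fails. Every prior has an atom, where a constant estimator has zero risk. So (L) fails.

*Without (E).* We adapt the example of [5]. Let $P_\theta$ be Bernoulli with mean $\theta\in(0,1)$. Put $\psi(\theta)=1/q$ if $\theta$ is rational with reduced denominator $q$, and $\psi(\theta)=0$ otherwise. Take $\mathcal A=[0,1]$ and $L_n=\sqrt n\,|a-\psi(\theta)|$, and refine the topology as in Section I.

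Since $\psi$ takes countably many values, constant estimators rule out (L). If $e(\cdot,\delta)$ were finite everywhere, the irrationals would equal

$$\bigcup_{N\ge1}\{\theta:\mathbf E_\theta\delta_n\le N/\sqrt n\text{ for all }n\}.$$

Each $\mathbf E_\theta\delta_n$ is a polynomial in $\theta$. The irrationals would thus be an $F_\sigma$ set in the usual topology, contrary to Baire's theorem.

*Without (T).* Let $\Theta=\mathcal A=\prod_{j\ge1}\{1,\ldots,j^2\}$, $P_\theta=N(\sum_j\theta_j10^{-j^2},1)$ and $L_n=n^3\mathbf 1(a_n=\theta_n)$. Condition (G) holds, and (E) follows from Proposition 2.1.

Given a prior, let $a_n$ be a least probable value of $\theta_n$. By Borel–Cantelli, the constant estimator $a$ has $e=0$ almost everywhere. So (L) fails.

Given $\delta$, construct $\theta$ recursively. Choose $\theta_n$ to be a most probable value of the $n$th coordinate of $\delta_n$, under some extension of $(\theta_1,\ldots,\theta_{n-1})$. Changing the extension changes $P_\theta^n$ by $o(n^{-2})$ in total variation. Hence $R_n(\theta,\delta)\ge n/2$ eventually, and (U) fails. ■

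*Proof of Proposition 5.2:* Number the binary tree so that the root is $1$ and node $i$ has children $2i$ and $2i+1$. To each branch associate the sum of $\pm4^{-i}$ over its nodes, where the sign records which child is taken. Let $\Theta$ be the set of these sums. If two branches separate at node $i$, their sums differ by between $4^{-i}$ and $3\cdot4^{-i}$.

Every nonempty relatively open set contains such pairs for arbitrarily large $i$. At $n=16^i$, the two-point testing bound makes their minimax risk at least an absolute constant $c>0$. Theorem 4.1 gives a Le Cam prior at level $c$.

Now fix any prior $\pi$. Let $w_i$ be the smaller of the masses below the two children of $i$. At most $1/\epsilon$ nodes have $w_i>\epsilon$, so $w_i\to0$.

Fix $H>0$ and put $x_i=\sqrt n\,4^{-i}$. Estimate the branch from the root. At a node with $x_i\ge H$, follow the sign of the sample mean minus the current partial sum. At any other node, follow the child of larger mass. Summing over the first node at which a mistake occurs gives

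$$\mathcal B_n(\pi)\le9\sum_{x_i\ge H}x_i^2\,\Phi(-x_i/2)+9\sum_{x_i<H}x_i^2w_i.$$

The second term is at most $10H^2\sup\{w_i:x_i<H\}$, which tends to zero as $n\to\infty$. Since the $x_i$ form a geometric sequence, the first term tends to zero as $H\to\infty$, uniformly in $n$. ■

## VII. Discussions

The framework of [1] pairs upper bounds at individual distributions with lower bounds for localized priors. Theorem 2.1 shows that this pairing loses nothing, not even a constant. If a bound cannot be attained everywhere, one prior refutes it for all estimators at almost every point. Conversely, if under every prior some estimator attains it with positive probability, then one estimator attains it at every point.

This also places Le Cam's theorem and the examples of Brown, Low and Zhao within one statement. They are the two cases of the alternative, and under our conditions there is no third. In a general model, the Le Cam priors take the role of Lebesgue measure, and their common null sets are exactly the Borel sets on which superefficiency is possible.

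The results have limits. The lower bounds concern infinitely many sample sizes, which may depend on the parameter and the estimator, rather than all large sample sizes. The constructions make no claim to computational efficiency. We have not treated undominated models or expected log-loss with unbounded likelihood ratios. Proposition 5.1 shows that an extension to other unbounded losses will need some substitute for the triangle condition.
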